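# Worst-Case Noise Gain of Coupled Estimation for Planar SLAM: Exponential Growth in the Number of Landmarks and a Tuning Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case noise gain of coupled simultaneous localization and mapping (SLAM) estimators depends on the number $L$ of landmarks. A planar robot measures its pose at every step, together with the relative positions of at most $m\ge2$ landmarks within range $r$. Visibility is arbitrary, and the estimators are globally solved least-squares problems with scalar weights. Decoupled estimation achieves gain $O(r)$ for every $L$. We show that undiscounted full information (maximum a posteriori) estimation has gain between $(cr)^L$ and $(Cr)^L$ once $r$ exceeds a constant. For coupled moving horizon estimation under a horizon condition, with landmark prior weight $\mu\le1$, the behavior is decided by $\chi=r\sqrt{\min\{1,m\mu\}}$. For small $\chi$, the estimator is globally robustly stable, with a gain bounded independently of $L$. For large $\chi$, it remains locally robustly stable, but its gain grows as $(1+\mu r^2)^{\Theta(L)}$. The lower bounds use only an unmodeled constant compass bias, on runs that are necessarily exponentially long.

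## I. Introduction

Most SLAM back-ends estimate poses and landmarks together, by least squares over the entire history or over a sliding window [2]. These approaches are called full information estimation (FIE) and moving horizon estimation (MHE). Coupling poses and landmarks is justified statistically. In linear Gaussian models, further observations never increase the map covariance [3], and accuracy is governed by the connectivity of the measurement graph [4], [5]. For bounded noise, set-membership methods provide certified enclosures [6], but they do not describe the error of least squares.

Robust stability of MHE follows from detectability and a long horizon [7]. Intermittently visible landmarks violate uniform detectability. Without excitation, standard joint state and parameter MHE can drift [8]. Existing remedies fix the parameter prior [8], or update it only when the whole parameter vector is excited within one window [9], which may never happen in a large map. Trisovic, Didier, Muntwiler and Zeilinger [1] instead decouple the problem. They estimate the ego-state from its own sensors and then update each landmark separately, so that the error bound for one landmark does not involve the others. They leave the stability of the coupled scheme open.

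Their setting suggests a quantitative question. *If the pose is measured directly, so that each landmark could be located accurately on its own, how much robustness can be lost by estimating everything together?*

We answer this question for the planar robot and range sensor of [1], with scalar weights. Coupling can raise the noise gain from order $r$ to the $L$-th power of order $r$, and no further. A nearby landmark with a wrong estimate turns the estimated heading, which displaces a distant landmark by a larger amount. These levers can be chained. To our knowledge, neither this growth nor a stability guarantee for the unmodified coupled scheme under arbitrary visibility has been established before.

Two parts of linear theory are closely related. First, relaxed projections onto finitely many affine subspaces have bounded orbits in any order, with known estimates exponential in the number of subspaces [10]–[12]. Lemma 1 is in that spirit, but needs neither linearity nor a finite family of updates. Second, weighted least-squares solutions are bounded uniformly over positive diagonal weights [13], [14], by a condition number that can be exponentially large [15]. Our use of widely separated weights comes from that theory.

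Section II proves a lemma on partial dissipation, and Section III formulates the problem. Section IV treats coupled MHE and Section V treats FIE. Section VI discusses sensors, tuning and limitations.

*Notation:* The plane is identified with $\mathbb C$, and $|\cdot|$ is the Euclidean norm. We write $\omega(\phi)=\mathrm e^{\mathrm i\phi}-1$. For $d\in\mathbb C$ and $\zeta=(t,\phi)\in\mathbb C\times\mathbb R$, we set $h_d(\zeta)=t+d\,\omega(\phi)$. The convex cone $\{z:|\operatorname{Re}z|\le\operatorname{Im}z\}$ is denoted by $\mathcal K$.

## II. Preliminaries

An estimator can dissipate error only in the landmarks that it sees. The following lemma turns such partial dissipation into a bound that is uniform in time.

**Lemma 1.** Let $V_\nu=\sum_{i=0}^LV_\nu^i$, $\nu=0,1,\dots$, be a finite or infinite sequence with $V^i_\nu\ge0$. Let $\Delta\ge0$ and $\delta_i>0$. Suppose that at each step $\nu\ge1$, every index $i$ is either *idle*, in which case $V^i_\nu=V^i_{\nu-1}$, or *active*, in which case
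$$V_\nu+\delta_iV_\nu^i\le V_{\nu-1}+\Delta .$$
Put $\Pi=\prod_i(1+1/\delta_i)$. If $[1,\nu]$ contains $\sigma\ge0$ disjoint intervals, in each of which every index is active at least once, then
$$V_\nu\le(1-1/\Pi)^\sigma V_0+(\Pi-1)\Delta .$$

*Proof:* Fix $\nu'<\nu$. Let $B$ be the set of indices active at some step in $(\nu',\nu]$, let $V^B$ be the partial sum over $B$, and let $W$ be the maximum of $V^B$ on $[\nu',\nu)$. The other terms are constant on $[\nu',\nu]$, so the assumed inequality holds there with $V^B$ in place of $V$.

Order $B$ by time of last activity up to $\nu$. Let $P_h$ be the sum of $V^i_\nu$ over the first $h$ indices. When the $h$-th index $i$ is last active, the first $h$ indices already have their final values. Hence
$$P_h+\delta_i(P_h-P_{h-1})\le W+\Delta .$$
Equivalently, $W+\Delta-P_h\ge(W+\Delta-P_{h-1})/(1+1/\delta_i)$. Iterating from $P_0=0$ gives
$$V^B_\nu\le(1-1/\Pi)(W+\Delta).\tag{1}$$

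For $\sigma=0$, it suffices to consider times $\nu$ at which $V$ attains its running maximum. With $\nu'=0$ we then have $W\le V_\nu^B$, so (1) gives $V_\nu^B\le(\Pi-1)\Delta$. The remaining terms sum to at most $V_0$.

For $\sigma\ge1$, let $\nu'$ be the end of the $(\sigma-1)$-th interval, or $0$ if $\sigma=1$. Then $B$ contains every index. Bounding $W$ by the claim for $\sigma-1$ and applying (1) completes the induction. ∎

## III. Problem Formulation

We use the planar model of [1] with its range measurement, which returns the relative position of a landmark. The ego-state is $x^s=(p,\theta)\in\mathbb C\times\mathbb R$, the landmarks are $x^1,\dots,x^L\in\mathbb C$, and
$$\begin{aligned}
x^s_{k+1}&=f^s(x^s_k,u_k)+v_k, \qquad f^s(x^s,u)=x^s+(u_1\mathrm e^{\mathrm i\theta},u_2),\\
y^s_k&=x^s_k+\xi^s_k,\\
y^l_k&=\mathrm e^{-\mathrm i\theta_k}(x^l-p_k)+\xi^l_k,\qquad l\in S_k .
\end{aligned}$$
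Here $S_k$ is the set of visible landmarks, and data association is known.

Fix $r\ge1$ and $m\ge1$. A *run at noise level* $\epsilon$ is any trajectory with $|u_{1,k}|\le1$, $|S_k|\le m$, $|x^l-p_k|\le r$ for $l\in S_k$, and $|v_k|,|\xi_k^s|,|\xi_k^l|\le\epsilon$. A run has a *pure compass bias* $\epsilon$ if $\xi^s_k=\zeta^\epsilon:=(0,\epsilon)$ for all $k$ and all other noise vanishes.

At time $k$, the estimator uses the last $N$ steps, relabeled $j=0,\dots,N$. It minimizes, over all poses in the window and all landmarks,
$$J=\eta^N\Big(\alpha|\hat x^s_0-\bar x^s|^2+\mu\sum_l|\hat x^l-\bar x^l|^2\Big)+\sum_{j=0}^{N-1}\eta^{N-1-j}(o_j+\ell_j),$$
where
$$\begin{aligned}
o_j&=q|\hat x^s_{j+1}-f^s(\hat x^s_j,u_j)|^2,\\
\ell_j&=g|\hat x_j^s-y_j^s|^2+b\sum_{l\in S_j}|\mathrm e^{-\mathrm i\hat\theta_j}(\hat x^l-\hat p_j)-y_j^l|^2 .
\end{aligned}$$
The prior $\bar x$ is the estimate issued at time $k-N$. The new estimate is $(\hat x_N^s,\hat x^1,\dots,\hat x^L)$, and its errors are denoted by $e_k^s$ and $e_k^l$. All weights are positive, and by scaling we take $\mu\le1$. Global minimizers exist by coercivity, and ties are broken by any fixed rule.

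*Coupled MHE* has $N=\min\{k,M\}$ and $\eta\in(0,1]$. It is the augmented-state scheme of [1, Sec. III] with scalar weights, after the additive measurement noise variables have been minimized out. *FIE* has $N=k$ and $\eta=1$, which is maximum a posteriori estimation under a Gaussian model.

**Definition 1.** Let $E_L(\epsilon)$ be the supremum of $\max_l|e_k^l|$ over all times and all runs at noise level $\epsilon$ with exact initial estimate. The *noise gain* is $\Gamma_L=\limsup_{\epsilon\downarrow0}E_L(\epsilon)/\epsilon$.

For comparison, the simplest decoupled estimator transforms the latest measurement of each landmark by the measured pose. It satisfies $E_L(\epsilon)\le(r+2)\epsilon$ for every $L$.

Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\alpha,q,g,b$ and, for MHE, on $\eta,M$. They never depend on $L,m,r,\mu,\epsilon$ or $k$.

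We work in error coordinates. Put $\zeta_j=(t_j,\phi_j)=\hat x^s_j-x^s_j$ and $z^l=\hat x^l-x^l$, and let $\bar e$ be the error of the prior. Then
$$\begin{aligned}
o_j&=q|\zeta_{j+1}-\zeta_j-(s_j\omega(\phi_j),0)+v_j|^2,\\
\ell_j&=g|\zeta_j-\xi_j^s|^2+b\sum_{l\in S_j}|z^l-h_{d_j^l}(\zeta_j)-\mathrm e^{\mathrm i\phi_j}w_j^l|^2,
\end{aligned}\tag{2}$$
with $s_j=u_{1,j}\mathrm e^{\mathrm i\theta_j}$, $d_j^l=x^l-p_j$ and $w_j^l=\mathrm e^{\mathrm i\theta_j}\xi_j^l$. For $|d|\le r$, the map $h_d$ is $2r$-Lipschitz and vanishes at $0$. Therefore
$$|\zeta_j|^2\le C(\ell_j+\epsilon^2),\qquad |z^l|^2\le Cr^2(\ell_j+\epsilon^2)\quad(l\in S_j).\tag{3}$$

Let $S=\bigcup_{j<N}S_j$. At a minimizer, $z^l=\bar e^l$ for $l\notin S$, and $o_{N-1}=0$. The latter gives $|\zeta_N|\le2|\zeta_{N-1}|+\epsilon$, and hence
$$|\zeta_N|^2\le8\ell_{N-1}/g+18\epsilon^2.\tag{4}$$
For MHE, inserting the true poses and the true landmarks in $S$ bounds the optimal cost by
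$$J^*\le\eta^N\Big(\alpha|\bar e^s|^2+\mu\sum_{l\in S}|\bar e^l|^2\Big)+Cm\epsilon^2.\tag{5}$$

## IV. Coupled MHE for SLAM

We first prove two stability bounds and then a lower bound. The stability bounds require a horizon condition that involves only the ego-state weights.

**Assumption 1.** $64\,\alpha\eta^M\le g$.

No excitation is assumed. In place of the informativity index of [1], we use the *sweep count* $\sigma_k$. This is the largest number of disjoint intervals $[k',k'')\subseteq[0,k)$, with $k'\equiv k''\equiv k \pmod M$, in each of which every landmark is visible at least once. We also set
$$\chi=r\sqrt{\min\{1,m\mu\}}.$$

**Theorem 1.** Under Assumption 1, there are $c,C$ such that the following holds if $\chi\le c$. For every run and every initial estimate, $U_k=\max\{r|e_k^s|,\max_l|e_k^l|\}$ satisfies
$$U_k\le C(3/4)^{\sigma_k}U_0+Cr\sqrt m\,\epsilon .$$

*Proof:* We use a weighted maximum norm, as is standard for asynchronous iterations [16]. Take $c<1$, so that $\chi=r\sqrt{m\mu}$. Consider a full window and put $X=\max_l|\bar e^l|$. Since $|S|\le mM$, inequalities (3)–(5) and Assumption 1 give
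$$\begin{aligned}
r|\zeta_M|&\le\tfrac12r|\bar e^s|+C_1(\chi X+r\sqrt m\,\epsilon),\\
|z^l|&\le C_1(r|\bar e^s|+\chi X+r\sqrt m\,\epsilon),\qquad l\in S .
\end{aligned}$$
Let $U'=\max\{2C_1r|e^s|,\max_l|e^l|\}$. For small $c$, the ego entry of $U'_k$ and the entries with $l\in S$ are at most $\frac34U'_{k-M}+\Delta$, where $\Delta=Cr\sqrt m\,\epsilon$. The other entries are unchanged.

Let $k_0\in[0,M)$ be congruent to $k$. Along this residue class, $U'$ never exceeds $U'_{k_0}+4\Delta$. Each sweep updates every entry, so induction gives $U'_k\le(3/4)^{\sigma_k}U'_{k_0}+4\Delta$. Finally, (3)–(5) applied to the short first window give $U'_{k_0}\le C(U_0+r\sqrt m\,\epsilon)$. ∎

The next result holds for every $\chi$.

**Theorem 2.** Under Assumption 1, there are $c,C,C_0$ such that the following holds. Put
$$V_k=\alpha|e_k^s|^2+\mu\sum_l|e_k^l|^2,\qquad \Pi=2(1+C_0\mu r^2)^L .$$
Every run with $V_0+\Pi m\epsilon^2\le c/(mr^2)$ satisfies
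$$V_k\le C(1-1/\Pi)^{\sigma_k}V_0+C\,\Pi m\epsilon^2\qquad\text{for all }k .$$

*Proof:* The usual cost comparison multiplies the prior error by a constant larger than one. We avoid this loss by using first-order optimality, and then apply Lemma 1.

Consider a full window whose prior value $\bar V=V_{k-M}$ satisfies
$$\bar V+m\epsilon^2\le c_1/(mr^2),\tag{6}$$
where $c_1\le1$. Scale all variables $(\zeta,z)$ of the minimizer by $\lambda$, and let a dot denote the derivative at $\lambda=1$. Then $\dot J=0$.

Each residual $\rho$ in (2) is the sum of a linear term, a constant of norm at most $\epsilon$, and a multiple of $\omega(\phi_j)$ with coefficient of modulus at most $2r$. For the landmark residuals, this follows from $d\omega+\mathrm e^{\mathrm i\phi}w=(d+w)\omega+w$ and $\epsilon\le1$. Since $|\mathrm i\phi\mathrm e^{\mathrm i\phi}-\omega(\phi)|\le\phi^2/2$, we have $|\dot\rho-\rho|\le\epsilon+r\phi_j^2$. Thus
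$$2\langle\rho,\dot\rho\rangle\ge|\rho|^2-|\dot\rho-\rho|^2\ge|\rho|^2-2\epsilon^2-2r^2\phi_j^4 .$$
For the prior terms, we use $2\langle z-\bar e,z\rangle\ge|z|^2-|\bar e|^2$. Summing and discarding nonnegative terms yields
$$\mu\sum_l|z^l|^2+\sum_{j<M}\eta^{-1-j}\big(\ell_j-Cmr^2\phi_j^4\big)\le\bar V+Cm\epsilon^2 .$$

By (3) and (5), $\phi_j^4\le C(\bar V+m\epsilon^2)(\ell_j+\epsilon^2)$. For small $c_1$, each quartic term is therefore at most $\frac12(\ell_j+\epsilon^2)$. With $H=\sum_j\eta^{-1-j}\ell_j$, we obtain
$$\mu\sum_l|z^l|^2+\tfrac12H\le\bar V+Cm\epsilon^2.$$
By (4) and Assumption 1, $\frac14H\ge2\alpha|\zeta_M|^2-C\epsilon^2$. By (3), $\frac14H\ge|z^l|^2/(C_0r^2)-C\epsilon^2$ for each $l\in S$. Consequently,
$$V_k+\alpha|e_k^s|^2+\frac1{C_0r^2}\max_{l\in S}|e_k^l|^2\le V_{k-M}+Cm\epsilon^2,\tag{7}$$
where an empty maximum is zero.

This is the hypothesis of Lemma 1 along a residue class modulo $M$. The ego-state is always active, with $\delta_0=1$. The landmarks in $S$ are active, with $\delta_l=1/(C_0\mu r^2)$.

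For the first time $k_0<M$ of the class, (4) and (5) give $V_{k_0}\le C(V_0+m\epsilon^2)$. Lemma 1 gives the claimed bound at time $k$, provided (6) held in all windows of the class up to $k$. For small $c$, that bound implies (6) in the next window, which closes the induction. ∎

The factor $\Pi$ reflects a real effect. The following lemma describes one lever: a landmark at distance $a$ with error $z$ perturbs the pose, and the perturbed pose places a landmark at distance $r$ with error $T(z)$.

**Lemma 2.** Let $\gamma>0$, $a=\frac12\sqrt{1+\gamma}$, $\Lambda=r/(20a)$ and $0\le\epsilon\le\frac12$. Define
$$F_z(\zeta)=\gamma|\zeta-\zeta^\epsilon|^2+|z-h_a(\zeta)|^2 .$$
If $z\in\mathcal K$ and $|z|\le a$, then $F_z$ has exactly one critical point $\zeta_*=(t_*,\phi_*)$. It depends continuously on $(z,\epsilon)$, and:

1. $F_z(\zeta)-F_z(\zeta_*)\ge\frac\gamma3|\zeta-\zeta_*|^2$ for all $\zeta$;
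2. $\frac23\epsilon+\frac{\operatorname{Im}z}{6a}\le\phi_*\le1$ and $|t_*|\le5\phi_*$;
3. $T(z):=h_r(\zeta_*)$ lies in $\mathcal K$, and $\operatorname{Im}T(z)\ge\Lambda\operatorname{Im}z$.

*Proof:* Completing the square gives $F_z=(1+\gamma)|t-t(\phi)|^2+f(\phi)$, where $t(\phi)=(z-a\omega(\phi))/(4a^2)$ and $f'=2\gamma D$ with
$$D(\phi)=\phi-\epsilon-\tfrac1{4a}\operatorname{Im}\big((a+z)\mathrm e^{-\mathrm i\phi}\big).$$
Since $|a+z|\le2a$, we have $\frac12\le D'\le\frac32$. This proves existence, uniqueness and continuity. Part 1 follows because $f''\ge\gamma$ and $t(\cdot)$ is $\frac12$-Lipschitz.

The lower bound on $\phi_*$ follows from $D(0)=-\epsilon-\operatorname{Im}z/(4a)$, and $D(\phi_*)=0$ gives $\phi_*\le\epsilon+\frac12$. Moreover, $|z|\le\sqrt2\operatorname{Im}z\le6\sqrt2a\phi_*$. Hence $|t_*|\le(6\sqrt2+1)\phi_*/(4a)\le5\phi_*$.

Finally, $T(z)=z/(4a^2)+(r-\frac1{4a})\omega(\phi_*)$ is a positive combination of elements of $\mathcal K$. Its imaginary part is at least $\frac r2\sin\phi_*\ge0.4r\phi_*\ge\Lambda\operatorname{Im}z$. ∎

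For $\Lambda\ge1$, we chain levers in a *corridor*. Landmark sites lie at $l(r-a)$ for $l=1,\dots,K$. Robot stations lie at $l(r-a)-a$ for $l=0,\dots,K-1$. A sighting from station $l$ shows site $l$ at offset $a$ and site $l+1$ at offset $r$. From station $0$, it shows only site $1$.

**Theorem 3.** There is $c_0>0$, independent of the horizon $M$, with the following property. Let $n$ be an integer with $1\le n\le\min\{m/2,L\}$, and put $\Lambda_n=c_0r\sqrt{\min\{1,n\mu\}}$. For $0<\epsilon\le\frac12$, coupled MHE satisfies
$$E_L(\epsilon)\ge\min\Big\{\tfrac12r\epsilon\,\Lambda_n^{\lfloor L/n\rfloor-1},\ \frac r{30}\Big\}.$$
This holds even if only runs with a pure compass bias of at most $\epsilon$ are allowed.

*Proof:* We reduce one window to the setting of Lemma 2, define target errors, and construct a run that approaches them.

Place $n$ landmarks at each of $K=\lfloor L/n\rfloor$ sites, and never show the remaining ones. Landmarks at the same site are always shown together, so they share one error. We consider only estimates issued at multiples of $M$. A window without sightings is called *blind*, and it leaves the map unchanged.

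*Step 1: one window.* Suppose that $u_1=0$ throughout a window and that sightings occur only at $j=0$. Divide $J$ by $\eta^{M-1}$ and minimize successively over $\zeta_M,\dots,\zeta_1$. Each optimal $\zeta_{j+1}$ is a fixed convex combination of $\zeta_j$ and $\zeta^\epsilon$. Thus
$$\zeta_M-\zeta^\epsilon=\vartheta(\zeta_0-\zeta^\epsilon)$$
for a constant $\vartheta\in(0,1]$. Up to an additive constant, the ego terms reduce to $G|\zeta_0-\zeta'|^2$, where
$$g+\eta\alpha\le G\le g+\eta\alpha+q,\qquad \zeta'=\zeta^\epsilon+\frac{\eta\alpha}G(\bar e^s-\zeta^\epsilon).$$
In a blind window, $\zeta_0=\zeta'$. Waiting blind therefore brings $\zeta'$ arbitrarily close to $\zeta^\epsilon$.

Now consider a sighting with prior errors $z$ at the near site and $z'$ at the far site. Put $\beta=b/(b+\eta\mu)$ and $\gamma=G/(n\beta\eta\mu)$. Minimizing out the landmarks shows that $\zeta_0$ minimizes
$$\gamma|\zeta-\zeta'|^2+|z-h_a(\zeta)|^2+|z'-h_r(\zeta)|^2,\tag{8}$$
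and that the new far error is
$$z'-\beta\big(z'-h_r(\zeta_0)\big).\tag{9}$$
At station $0$, the middle term of (8) is absent.

Define $a$ and $\Lambda$ from this $\gamma$ as in Lemma 2. Since $\gamma\le(g+\alpha+q)\big(1/b+1/(\eta n\mu)\big)$, we have $\Lambda\ge\Lambda_n$ for a suitable $c_0$ independent of $M$. If $\Lambda<1$, it suffices to carry out the rest of the proof with $K=1$ and one site at offset $r$.

*Step 2: targets.* Let $\tau_1=r\omega(\epsilon)\in\mathcal K$ and $\tau_{l+1}=T(\tau_l)$. Here $T$ is extended continuously to $\mathcal K$ by first projecting radially onto $|z|\le a$.

If $|\tau_l|\le a$ for all $l<K$, Lemma 2 gives $|\tau_K|\ge\frac12r\epsilon\Lambda^{K-1}$. Otherwise, note that the targets are continuous in the bias and vanish at zero bias. We may thus lower the bias until $\max_{l<K}|\tau_l|=a$. For an index attaining this maximum, $|\tau_{l+1}|\ge\Lambda a/\sqrt2\ge r/30$. In both cases the projection is inactive, and we keep writing $\epsilon$ for the bias.

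*Step 3: the run.* We prove the following claim by induction on $l$. From any situation reached so far, a finite continuation that shows no site beyond $l$ brings the error of site $l$ arbitrarily close to $\tau_l$.

To obtain the claim for $l+1$, where $0\le l<K$, perform rounds $\nu=1,2,\dots$ of three actions:

1. If $l\ge1$, bring the error of site $l$ within $2^{-\nu}$ of $\tau_l$, using the claim for $l$.
2. Drive blind to station $l$, and wait until $|\zeta'-\zeta^\epsilon|\le2^{-\nu}$.
3. Perform one sighting window.

Only the third action changes the error of site $l+1$. Let $z'_\nu$ be that error before the sighting. Let $\Phi_\nu$ and $\zeta^{(\nu)}$ be the minimum and the selected minimizer of (8), and put $\rho_\nu=z_\nu'-h_r(\zeta^{(\nu)})$.

By (9), $z'_{\nu+1}-h_r(\zeta^{(\nu)})=(1-\beta)\rho_\nu$. Using $\zeta^{(\nu)}$ as a candidate in the next round and applying the triangle inequality gives
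$$\sqrt{\Phi_{\nu+1}}\le\sqrt{\Phi_\nu-\beta|\rho_\nu|^2}+2^{1-\nu}\sqrt{1+\gamma}.$$
The last term is summable. Hence $\Phi_\nu$ converges, $\rho_\nu\to0$, and $\zeta^{(\nu)}$ is bounded.

For $l\ge1$, passing to the limit in the first-order condition of (8) shows that every limit point of $\zeta^{(\nu)}$ is a critical point of $F_{\tau_l}$. By Lemma 2, $\zeta^{(\nu)}\to\zeta_*$. For $l=0$, the same argument gives $\zeta^{(\nu)}\to\zeta^\epsilon$. In both cases, $z'_\nu=h_r(\zeta^{(\nu)})+\rho_\nu\to\tau_{l+1}$. ∎

When $\Lambda_n>1$, an exponentially small bias can thus produce a map error comparable to the sensor range. Since $c_0$ does not depend on $M$, no fixed horizon removes the effect.

**Corollary 1.** Let Assumption 1 hold and $m\ge2$. There are $c,C$ such that coupled MHE has the following properties:

1. If $\chi\le c$, then $\Gamma_L\le Cr\sqrt m$ for all $L$.
2. If $\chi\ge C$, then
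$$c\log(1+\mu r^2)\le\liminf_{L\to\infty}\frac{\log\Gamma_L}L\le\limsup_{L\to\infty}\frac{\log\Gamma_L}L\le C\log(1+\mu r^2).$$
3. For every $\chi$ and $L$, $(c\sqrt\mu\,r)^L\le\Gamma_L\le(Cr)^L/\sqrt\mu$.

*Proof:* Part 1 follows from Theorem 1. Since $|S_k|\le L$, Theorem 2 gives $\Gamma_L^2\le C\Pi\min\{m,L\}/\mu$, which implies both remaining upper bounds. The lower bound in part 3 is Theorem 3 with $n=1$.

For part 2, suppose $\chi\ge4/c_0$ and take $n=\lceil4/(c_0^2\mu r^2)\rceil$. Then $2n\le m$ and $\Lambda_n\ge\max\{2,c_0\sqrt\mu\,r\}$. Theorem 3 bounds the lower limit from below by $n^{-1}\log\Lambda_n$. This is at least $c\mu r^2$ if $n\ge2$, and at least $c\log(1+\mu r^2)$ if $n=1$. ∎

**Remark 1.** Theorem 2 cannot be made global. Let $\Lambda_n\ge1$, $L=n$ and $\epsilon=0$, with a single site whose error $z'$ satisfies $|z'|\ge3r/2$. Drive blind to the point at distance $r$ from the site in the direction of $z'$. After rotating coordinates, the offset is $r$ and $z'=-|z'|$.

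For $\zeta'=0$, the heading error in a sighting window minimizes $(1+\gamma)\phi^2+2r(|z'|-r)\cos\phi$. Comparing with $\phi=\pi$ and using $r^2\ge100(1+\gamma)$ gives $\cos\phi\le-0.9$. By (9), the new error is a strict convex combination of $z'$ and $r\omega(\phi)$, so its real part is below $-3r/2$. By coercivity and continuity, this remains true for sufficiently small $\zeta'$, which blind waiting provides. Repeating the maneuver prevents convergence, although there is no noise and $\sigma_k\to\infty$.

## V. Full Information Estimation for SLAM

The growth found above might be attributed to the fixed prior weighting of MHE. We now show that it persists when all data are kept, for every $\mu\in(0,1]$, and on a single straight pass through the corridor.

**Theorem 4.** There are $c,C$ such that FIE with exact initial estimate has the following properties:

1. Every run at noise level $\epsilon>0$ satisfies
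$$\max_l|e_k^l|\le\min\big\{(Cr)^L,\ Cr\sqrt{mk}\big\}\,\epsilon .$$
2. If $m\ge2$, $r\ge C$ and $0<\epsilon\le\frac12$, there is a run with pure compass bias $\epsilon$ and length $k\le r(Cr^2)^L$ such that
$$\max_l|e_k^l|\ge\min\big\{(cr)^L\epsilon,\ \tfrac12\big\}.$$

*Proof:* Both parts compare the minimizer with a modified candidate. We omit $\zeta_N$ and $o_{N-1}$, since the latter can always be made zero.

*Part 1.* The true trajectory has cost at most $Cmk\epsilon^2$, so the second bound follows from (3). For the first, we show that the sorted landmark errors have no large gap. Order the landmarks so that $|z^1|\le\dots\le|z^L|$, and put $\Sigma_h=m\epsilon^2+\sum_{l<h}|z^l|^2$. We claim that
$$|z^h|^2\le C_4r^2\Sigma_h\qquad\text{for every }h.\tag{10}$$

Suppose that (10) fails for some $h$. Call a time $j$ *marked* if some landmark $l\ge h$ is visible, and *large* if $|\zeta_j|^2>C_3\Sigma_h$. A marked time exists, because unseen landmarks have zero error. Consider the maximal intervals consisting of times that are marked or large, and keep those that contain a marked time. Form a candidate by setting $\zeta_j=0$ on the kept intervals and $z^l=0$ for $l\ge h$.

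The prior terms do not increase. The other terms change only on the kept intervals and on the odometry edges at their ends. Let $I$ be a kept interval. Its neighboring times are not large, so by (2) its new cost, including both end edges, is at most
$$\big(C_2|I|+18qC_3\big)\Sigma_h,\qquad C_2=g+q+2b,$$
provided $C_3\ge1$.

By (3), we can choose $C_3$ so that the original $\ell_j$ is at least $C_2\Sigma_h$ at every large time. We can then choose $C_4$ so that it exceeds $(C_2+18qC_3)\Sigma_h$ at every marked time. The candidate is then strictly cheaper, a contradiction.

Hence (10) holds, and $\Sigma_{L+1}\le(1+C_4r^2)^Lm\epsilon^2$. Replacing $m$ by $\min\{m,L\}$ gives the first bound.

*Part 2.* Use the corridor with $\gamma=g/b$, $K=L$ and one landmark per site. Assume $r\ge\max\{100,40a\}$, so that $\Lambda\ge2$. For a constant $C_5\ge1$ to be chosen, put
$$\varrho=\lceil C_5r^2\rceil,\qquad N_l=\lceil r\rceil\varrho^{L-l}\quad(0\le l\le L).$$
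The robot visits stations $0,\dots,L-1$ in order, with heading $0$. It spends $N_l$ steps at station $l$, with a sighting at each step. Between stations it moves with speed in $[\frac12,1]$, and any admissible sets of landmarks may be visible. The run has the stated length. The constants $c,C$ in the estimates below do not depend on $C_5$.

Let $\mathcal J(z)$ be $J$ minimized over the poses, and define
$$W_l(z)=b\min_\zeta\big[F_{z^l}(\zeta)+|z^{l+1}-h_r(\zeta)|^2\big].$$
For $l=0$, we replace $F_{z^0}$ by $\gamma|\zeta-\zeta^\epsilon|^2$ and set $z^0=0$. Its minimizer $\zeta_*=\zeta^\epsilon$ also satisfies parts 1 and 2 of Lemma 2.

Taking $\zeta=0$ shows that $W_l(z)\le C(\epsilon^2+|z^l|^2+|z^{l+1}|^2)$. The squared norm of a minimizing $\zeta$ obeys a bound of the same form. We claim that
$$0\le\mathcal J(z)-\sum_{l<L}N_lW_l(z)\le Cr\Big(L\epsilon^2+\sum_l|z^l|^2\Big).\tag{11}$$
The left inequality follows by dropping terms. For the right one, use a constant minimizing $\zeta$ during each stop and $\zeta=0$ in transit. Odometry costs then arise only at the ends of the stops. There are at most $2rL$ transit steps, and each landmark is in range during at most $4r+1$ of them. These costs and the prior terms are bounded as claimed.

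Let $z$ minimize $\mathcal J$. If some $|z^l|>a$, we are done, since $a\ge\frac12$. Otherwise, we prove by induction that
$$z^l\in\mathcal K,\qquad \operatorname{Im}z^1\ge r\epsilon/2,\qquad \operatorname{Im}z^{l+1}\ge\Lambda\operatorname{Im}z^l.\tag{12}$$

Suppose that (12) holds for $z^1,\dots,z^l$, where $0\le l<L$. Let $\zeta_*$ minimize $F_{z^l}$, and put $\tau=h_r(\zeta_*)$. Lemma 2 and the geometric growth in (12) give
$$|\tau|\le2r\phi_*,\qquad\sum_{i\le l}|z^i|^2\le C\phi_*^2,\qquad2^l\epsilon\le C\phi_* .$$
Compare $z$ with $\tilde z=(z^1,\dots,z^l,\tau,0,\dots,0)$. The terms $W_i$ with $i<l$ agree, so (11) yields
$$\begin{aligned}
N_l\big(W_l(z)-W_l(\tilde z)\big)&\le\sum_{l<i<L}N_iW_i(\tilde z)+Cr(L\epsilon^2+r^2\phi_*^2)\\
&\le CN_{l+1}r^2\phi_*^2 .
\end{aligned}$$
The last step uses $\sum_{i>l}N_i\le2N_{l+1}$, $r\le N_{l+1}$ and $rL\le2^lN_{l+1}$.

On the other hand, $W_l(\tilde z)=bF_{z^l}(\zeta_*)$. Part 1 of Lemma 2 and the Lipschitz bound on $h_r$ give
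$$W_l(z)-W_l(\tilde z)\ge cr^{-2}|z^{l+1}-\tau|^2 .$$
Hence $|z^{l+1}-\tau|^2\le Cr^4\phi_*^2/\varrho$, which is at most $(r\phi_*/20)^2$ for large $C_5$.

Since $|t_*|\le5\phi_*\le r\phi_*/20$, it follows that $|z^{l+1}-r\omega(\phi_*)|\le r\phi_*/10$. As $0<\phi_*\le1$, we obtain
$$\operatorname{Im}z^{l+1}\ge0.7r\phi_*,\qquad|\operatorname{Re}z^{l+1}|\le0.6r\phi_* .$$
Together with $\phi_*\ge\operatorname{Im}z^l/(6a)$, or $\phi_*=\epsilon$ if $l=0$, this proves (12) for $z^{l+1}$. Therefore $|z^L|\ge\frac12r\epsilon\Lambda^{L-1}\ge\Lambda^L\epsilon$. ∎

## VI. Discussion

### A. Sensor Configurations

The runs in Theorems 3 and 4 can be realized by a forward-looking sensor with range $r$ and any opening angle below $\pi$. In Theorem 4, the robot simply sees all landmarks ahead of it within range, of which there are at most two.

In Theorem 3, the robot turns to heading $0$ for each sighting and faces away from the corridor otherwise. It travels blind in the upper half-plane by alternating forward and backward moves, with headings slightly to either side of $\pi/2$.

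### B. Verification of Assumptions and Tuning

The weights in the simulations of [1] correspond to $\alpha=0.002$, $q=2$, $g=2/3$, $b=2/21$, $\mu=0.02$, $\eta=0.99$ and $M=20$. They satisfy Assumption 1 and give $\gamma\le163/n$. With a range sensor, the proof of Theorem 3 then yields exponential growth for $r\ge130$ with two visible landmarks, and for $r\ge42$ with twenty. These values are not optimized. The simulations in [1] use bearing measurements and ranges of 2–3 m, so they lie outside this regime.

Theorem 1 provides a design rule. With the other weights fixed, choosing $\mu\le c/(mr^2)$ makes coupled MHE globally robustly stable for maps of every size, without an online excitation test.

### C. Limitations

The results concern unmodeled worst-case noise, and do not describe typical errors under independent zero-mean noise. Exponential amplification needs exponentially long runs, by part 1 of Theorem 4 for FIE and by (7) for MHE in its local regime.

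Landmarks are treated as points that neither occlude nor obstruct, and for $n>1$ the construction places several at one site. The threshold in $\chi$ is located only up to constant factors. Bearing-only measurements and general weight matrices are not covered.

## VII. Conclusion

For planar SLAM with direct pose measurements, relative position measurements and scalar weights, coupling can turn a noise gain of order $r$ into one of order $\Theta(r)^L$. Undiscounted FIE has this gain once the sensor range exceeds a constant and two landmarks can be seen together. Under a horizon condition, coupled MHE is locally robustly stable for every visibility pattern. Its gain is exponential in $L$ for large $\chi$, while for small $\chi$ it is globally robustly stable, uniformly in $L$. Determining the exact threshold and treating bearing-only sensors remain open.
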